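# A SHORT PROOF OF THE EQUIVALENCE OF TWO NONDEGENERACY CONDITIONS FOR SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flegel and Kanzow proved that, at every solution of the optimality conditions of a linear semidefinite program, the nondegeneracy condition of Alizadeh, Haeberly, and Overton (AHO) is equivalent to that of Kanzow and Nagel (KN). We give a short proof of this theorem. As in the original, neither strict complementarity nor linear independence of the constraint matrices is assumed. The harder implication follows by summing one scalar identity over all matrix entries. The same identity and a count of equations show that the condition of Kojima, Shida, and Shindoh (KSS) amounts to AHO-nondegeneracy together with strict complementarity.

**Key Words.** Semidefinite programs, Nondegeneracy conditions, Strict complementarity, Sums of squares.

## 1 Introduction

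Let $A_1,\dots,A_m,C$ be symmetric $n\times n$ matrices and let $b\in\mathbb R^m$. The semidefinite program

$$\min\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0$$

has the optimality conditions

$$\sum_{i=1}^m\lambda_iA_i+S=C,\qquad A_i\bullet X=b_i\ \ (i=1,\dots,m),\qquad X\succeq0,\ \ S\succeq0,\ \ XS=0.\tag{1}$$

The local analysis of algorithms near a solution of (1) usually requires some form of nondegeneracy. Flegel and Kanzow [4] (see also [5]) compared three such conditions:

- KSS-nondegeneracy, due to Kojima, Shida, and Shindoh [8], which concerns the linearization of (1);
- AHO-nondegeneracy, due to Alizadeh, Haeberly, and Overton [1], which concerns two intersections of subspaces;
- KN-nondegeneracy, due to Kanzow and Nagel [7], which concerns a family of linear systems arising in a nonsmooth Newton method.

Their main result [4, Theorem 5.6] says that the last two conditions are equivalent at every solution of (1). Our purpose is to simplify its proof.

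The argument in [4] partitions the unknown matrices into $3\times3$ blocks and splits their inner product into three traces. It then determines the sign of each trace by an auxiliary lemma and eliminates the off-diagonal block. We replace these steps by the identity

$$\big((1-\theta)u+\theta v\big)(u+v)=(1-\theta)u^2+\theta v^2+uv.\tag{2}$$

It applies to every matrix entry, so the degenerate indices need no separate treatment. After summation, the products $uv$ cancel and a sum of squares remains.

Several ingredients are known. The orthogonality responsible for the cancellation is also used in [4], and the two test systems in our converse implication follow [4]. Chan and Sun [3] proved a closely related equivalence for generalized Jacobians, with a sufficiency proof that passes through a strong second-order condition. Kang, Jiang, and Yang [6, Proposition 1 and Lemma 3] obtained a counterpart of our Lemma 2.1 for the fixed points of the linearized ADMM iteration under strict complementarity. They treat convergence without that assumption in an appendix. Finally, testing a linear system against its own solution to remove a skew-symmetric part is a standard device for saddle point matrices [2], and (2) is an instance of it. The contribution of this note is the resulting short proof; the theorems themselves are known.

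Section 2 contains the only lemma. In Section 3, a count of equations shows that KSS-nondegeneracy forces strict complementarity. Section 4 relates AHO-nondegeneracy to KSS-nondegeneracy and to uniqueness of solutions. The main theorem is proved in Section 5. It depends only on Section 2 and the definitions. Apart from elementary linear algebra, no outside result enters any proof.

We write $\mathcal S^n$ for the space of real symmetric $n\times n$ matrices, with inner product $A\bullet B=\operatorname{trace}(AB)$. The symbols $A\succeq0$ and $A\succ0$ denote positive semidefiniteness and positive definiteness.

## 2 Preliminaries

Throughout, $(X^*,\lambda^*,S^*)$ is a fixed solution of (1). The matrices $X^*$ and $S^*$ commute, so we can fix an orthogonal matrix $Q$ with

$$Q^TX^*Q=\operatorname{diag}(x_1,\dots,x_n),\qquad Q^TS^*Q=\operatorname{diag}(s_1,\dots,s_n).$$

Here $x_i,s_i\ge0$ and $x_is_i=0$. The sets

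$$\alpha:=\{i\mid x_i>0\},\qquad\beta:=\{i\mid x_i=s_i=0\},\qquad\gamma:=\{i\mid s_i>0\}$$

partition $\{1,\dots,n\}$. Strict complementarity, $X^*+S^*\succ0$, means that $\beta=\emptyset$.

For $U,V\in\mathcal S^n$, we always denote by $u_{ij}$ and $v_{ij}$ the entries of $Q^TUQ$ and $Q^TVQ$. In particular, $U\bullet V=\sum_{i,j}u_{ij}v_{ij}$.

The subspaces used in [1, 4] are

$$
\begin{aligned}
\mathcal N&:=\{U\in\mathcal S^n\mid A_i\bullet U=0\ \text{ for } i=1,\dots,m\},\\
\mathcal N^\perp&\phantom{:}=\operatorname{span}\{A_1,\dots,A_m\},\\
\mathcal T_S^\perp&:=\{U\in\mathcal S^n\mid u_{ij}=0\text{ whenever }i\in\gamma\}=\{U\in\mathcal S^n\mid US^*=0\},\\
\mathcal T_X^\perp&:=\{V\in\mathcal S^n\mid v_{ij}=0\text{ whenever }i\in\alpha\}=\{V\in\mathcal S^n\mid X^*V=0\}.
\end{aligned}
$$

By symmetry, the corresponding columns vanish along with the rows.

The KSS and KN conditions are often written with the equations $A_i\bullet U=0$ $(i=1,\dots,m)$ and $\sum_i\Delta\lambda_iA_i+V=0$. These hold for some $\Delta\lambda$ exactly when $(U,V)\in\mathcal N\times\mathcal N^\perp$. Neither condition asserts anything about $\Delta\lambda$, so we omit this variable. Linear dependence among the $A_i$ then plays no role.

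**Lemma 2.1** *Let $\theta_{ij}\in[0,1]$ $(1\le i,j\le n)$ satisfy $\theta_{ij}>0$ whenever $i\in\alpha$ and $\theta_{ij}<1$ whenever $i\in\gamma$. If $(U,V)\in\mathcal N\times\mathcal N^\perp$ and*

$$(1-\theta_{ij})\,u_{ij}+\theta_{ij}\,v_{ij}=0\qquad\text{for all } i,j,\tag{3}$$

*then $U\in\mathcal T_S^\perp$ and $V\in\mathcal T_X^\perp$.*

**Proof.** Multiply (3) by $u_{ij}+v_{ij}$ and sum over $i,j$. By (2) and $U\bullet V=0$,

$$\sum_{i,j}\big[(1-\theta_{ij})\,u_{ij}^2+\theta_{ij}\,v_{ij}^2\big]=0.$$

All terms are nonnegative, so all vanish. Thus $u_{ij}=0$ for $i\in\gamma$, and $v_{ij}=0$ for $i\in\alpha$. $\square$

## 3 The KSS-Nondegeneracy Condition

The first condition comes from linearizing the equation $XS=0$.

**Definition 3.1** *The solution $(X^*,\lambda^*,S^*)$ is* KSS-nondegenerate *if $(0,0)$ is the only pair $(U,V)\in\mathcal N\times\mathcal N^\perp$ with $X^*V+US^*=0$.*

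In the basis $Q$, the entries $(i,j)$ and $(j,i)$ of this matrix equation read

$$s_ju_{ij}+x_iv_{ij}=0,\qquad s_iu_{ij}+x_jv_{ij}=0\qquad(1\le j\le i\le n).\tag{4}$$

The following result is [4, Theorem 3.4]. For linearly independent $A_i$, it goes back to [7].

**Theorem 3.2** *If $(X^*,\lambda^*,S^*)$ is KSS-nondegenerate, then it is strictly complementary.*

**Proof.** The two equations in (4) have determinant $s_jx_j-x_is_i=0$. Hence each pair $j\le i$ contributes at most one independent equation. If $k\in\beta$, the pair $(k,k)$ contributes none. In that case (4) imposes fewer than $n(n+1)/2$ linear conditions on the space $\mathcal N\times\mathcal N^\perp$, which has dimension $n(n+1)/2$. So a nonzero solution exists. $\square$

## 4 The AHO-Nondegeneracy Condition

The second condition combines the primal and dual nondegeneracy of [1].

**Definition 4.1** *The solution $(X^*,\lambda^*,S^*)$ is* AHO-nondegenerate *if $\mathcal N\cap\mathcal T_S^\perp=\{0\}$ and $\mathcal N^\perp\cap\mathcal T_X^\perp=\{0\}$.*

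Its relation to the previous section is described by [4, Corollary 4.5], which we prove next. As reported in [4], the strictly complementary case with linearly independent $A_i$ had been noticed by Haeberly.

**Theorem 4.2** *The solution $(X^*,\lambda^*,S^*)$ is KSS-nondegenerate if and only if it is AHO-nondegenerate and strictly complementary.*

**Proof.** Assume KSS-nondegeneracy. Theorem 3.2 gives strict complementarity. Any $U\in\mathcal N\cap\mathcal T_S^\perp$ and $V\in\mathcal N^\perp\cap\mathcal T_X^\perp$ satisfy $X^*V=US^*=0$, so $U=V=0$.

Conversely, assume AHO-nondegeneracy and $\beta=\emptyset$, and let $(U,V)\in\mathcal N\times\mathcal N^\perp$ satisfy (4). Add the two equations and divide by $x_i+x_j+s_i+s_j>0$. This gives (3) with

$$\theta_{ij}=\frac{x_i+x_j}{x_i+x_j+s_i+s_j}.$$

These weights satisfy the hypotheses of Lemma 2.1. Therefore $U\in\mathcal N\cap\mathcal T_S^\perp=\{0\}$ and $V\in\mathcal N^\perp\cap\mathcal T_X^\perp=\{0\}$. $\square$

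For completeness we include the uniqueness statement, with essentially the argument of [1]. It is not needed in Section 5.

**Theorem 4.3** *If $(X^*,\lambda^*,S^*)$ is AHO-nondegenerate, then every solution $(X,\lambda,S)$ of (1) has $X=X^*$ and $S=S^*$. The converse holds if $(X^*,\lambda^*,S^*)$ is strictly complementary.*

**Proof.** Given a solution $(X,\lambda,S)$, put $U:=X-X^*\in\mathcal N$ and $V:=S-S^*\in\mathcal N^\perp$. Then

$$0=U\bullet V=-X\bullet S^*-X^*\bullet S.$$

For $A,B\succeq0$, the number $A\bullet B=\|A^{1/2}B^{1/2}\|_F^2$ is nonnegative and vanishes only if $AB=0$. Hence $XS^*=X^*S=0$, which gives $U\in\mathcal T_S^\perp$ and $V\in\mathcal T_X^\perp$. AHO-nondegeneracy yields $U=V=0$.

For the converse, let $\beta=\emptyset$, $U\in\mathcal N\cap\mathcal T_S^\perp$, and $V=-\sum_i\mu_iA_i\in\mathcal N^\perp\cap\mathcal T_X^\perp$. Then $(u_{ij})$ is supported on $\alpha\times\alpha$ and $(v_{ij})$ on $\gamma\times\gamma$. Thus $(X^*+\varepsilon U,\ \lambda^*+\varepsilon\mu,\ S^*+\varepsilon V)$ solves (1) for small $\varepsilon>0$, and uniqueness gives $U=V=0$. $\square$

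By Theorems 4.2 and 4.3, KSS-nondegeneracy is also equivalent to strict complementarity together with uniqueness of $X^*$ and $S^*$; cf. [4, Theorems 3.4, 3.5, and 3.7].

## 5 The KN-Nondegeneracy Condition

We state the third condition in the matrix-vector form of [4] and then read it entrywise. Let $\operatorname{svec}(H)$ list the entries $H_{ij}$, $j\le i$, of $H\in\mathcal S^n$, with the off-diagonal entries multiplied by $\sqrt2$. Let $\mathcal V$ be the orthogonal matrix defined by $\mathcal V\operatorname{svec}(H)=\operatorname{svec}(QHQ^T)$. This is the symmetric Kronecker product $Q\otimes_sQ$.

Call two diagonal matrices $\Sigma_\pm=\operatorname{diag}(\sigma^\pm_{ij})_{j\le i}$ *admissible* if, with the convention $\sigma^\pm_{ji}=\sigma^\pm_{ij}$,

$$
\begin{array}{ll}
\sigma^-_{ij}=0<\sigma^+_{ij}&\text{for } i\in\alpha,\ j\in\alpha\cup\beta,\\
\sigma^+_{ij}=0<\sigma^-_{ij}&\text{for } i\in\gamma,\ j\in\beta\cup\gamma,\\
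\sigma^-_{ij}>0,\ \ \sigma^+_{ij}>0&\text{for } i\in\alpha,\ j\in\gamma,\\
\sigma^-_{ij}\ge0,\ \ \sigma^+_{ij}\ge0,\ \ \sigma^-_{ij}+\sigma^+_{ij}>0&\text{for } i,j\in\beta.
\end{array}
$$

These are the requirements of [4, Definition 5.1], with the positivity of the remaining entries written out.

**Definition 5.1** *The solution $(X^*,\lambda^*,S^*)$ is* KN-nondegenerate *if, for all admissible $\Sigma_-,\Sigma_+$, the only pair $(U,V)\in\mathcal N\times\mathcal N^\perp$ with*

$$\mathcal V\Sigma_-\mathcal V^T\operatorname{svec}(U)+\mathcal V\Sigma_+\mathcal V^T\operatorname{svec}(V)=0\tag{5}$$

*is $(0,0)$.*

After multiplication by $\mathcal V^T$, equation (5) says that $\sigma^-_{ij}u_{ij}+\sigma^+_{ij}v_{ij}=0$ for all $i,j$. Dividing by $\sigma^-_{ij}+\sigma^+_{ij}$ turns this into (3) with $\theta_{ij}=\sigma^+_{ij}/(\sigma^-_{ij}+\sigma^+_{ij})$. The symmetric arrays $\theta$ obtained in this way are exactly those with values as follows:

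$$
\begin{array}{c|ccc}
\theta_{ij}&j\in\alpha&j\in\beta&j\in\gamma\\\hline
i\in\alpha&1&1&(0,1)\\
i\in\beta&1&[0,1]&0\\
i\in\gamma&(0,1)&0&0
\end{array}\tag{6}
$$

Indeed, each such array arises from $\sigma^+_{ij}=\theta_{ij}$ and $\sigma^-_{ij}=1-\theta_{ij}$. KN-nondegeneracy therefore means that (3) has only the zero solution in $\mathcal N\times\mathcal N^\perp$, for every symmetric $\theta$ as in (6).

We now prove the main theorem of [4].

**Theorem 5.2** *A solution $(X^*,\lambda^*,S^*)$ of (1) is AHO-nondegenerate if and only if it is KN-nondegenerate.*

**Proof.** Assume AHO-nondegeneracy. Every $\theta$ in (6) satisfies the hypotheses of Lemma 2.1. So any solution $(U,V)\in\mathcal N\times\mathcal N^\perp$ of (3) has $U\in\mathcal N\cap\mathcal T_S^\perp=\{0\}$ and $V\in\mathcal N^\perp\cap\mathcal T_X^\perp=\{0\}$.

Assume KN-nondegeneracy. For $U\in\mathcal N\cap\mathcal T_S^\perp$, choose $\theta$ in (6) equal to $1$ on $\beta\times\beta$. Then $\theta_{ij}=1$ wherever $u_{ij}\ne0$, so $(U,0)$ solves (3) and $U=0$. For $V\in\mathcal N^\perp\cap\mathcal T_X^\perp$, choose $\theta$ in (6) equal to $0$ on $\beta\times\beta$. Then $\theta_{ij}=0$ wherever $v_{ij}\ne0$, so $(0,V)$ solves (3) and $V=0$. $\square$

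Together with Theorem 4.2, this shows that all three conditions agree at a strictly complementary solution.

**Remark 5.3** The weights on $\beta\times\beta$ need not act entrywise. For any self-adjoint operator $\mathcal W$ on $\mathcal S^n$, identity (2) takes the form

$$\big((\mathcal I-\mathcal W)U+\mathcal WV\big)\bullet(U+V)=U\bullet(\mathcal I-\mathcal W)U+V\bullet\mathcal WV+U\bullet V.$$

In the basis $Q$, let $\mathcal W$ act on the $\beta\times\beta$ block by any self-adjoint operator with spectrum in $[0,1]$, and on the other entries by weights as in (6). Suppose that $(U,V)\in\mathcal N\times\mathcal N^\perp$ and $(\mathcal I-\mathcal W)U+\mathcal WV=0$. The $\beta\times\beta$ block contributes a nonnegative amount to the right-hand side, so the remaining weighted squares vanish as before. Hence $U\in\mathcal T_S^\perp$ and $V\in\mathcal T_X^\perp$, and AHO-nondegeneracy again gives $U=V=0$. Systems of this form are the ones that occur in [3].

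## 6 Final Remarks

The equivalence of AHO- and KN-nondegeneracy rests on the identity (2), the orthogonality of $\mathcal N$ and $\mathcal N^\perp$, and two choices of weights. The comparison with KSS-nondegeneracy needs only one more fact, namely that the determinant of (4) vanishes. The Lyapunov equations, Kronecker product spectra, and full-rank constraint submatrices used for that comparison in [4] can all be dispensed with. The proof of Theorem 5.2 also shows why the values on $\beta\times\beta$ do not matter for sufficiency: they enter only as nonnegative coefficients in a sum of squares.

## References

[1] F. Alizadeh, J.-P. Haeberly, and M.L. Overton: *Complementarity and nondegeneracy in semidefinite programming.* Mathematical Programming 77, 1997, pp. 111–128.

[2] M. Benzi, G.H. Golub, and J. Liesen: *Numerical solution of saddle point problems.* Acta Numerica 14, 2005, pp. 1–137.

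[3] Z.X. Chan and D. Sun: *Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming.* SIAM Journal on Optimization 19, 2008, pp. 370–396.

[4] M.L. Flegel and C. Kanzow: *A comparison of three nondegeneracy conditions for semidefinite programs.* Preprint 258, Institute of Applied Mathematics and Statistics, University of Würzburg, April 2005.

[5] M.L. Flegel and C. Kanzow: *Equivalence of two nondegeneracy conditions for semidefinite programs.* Journal of Optimization Theory and Applications 135, 2007, pp. 381–397.

[6] S. Kang, X. Jiang, and H. Yang: *Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity.* Mathematical Programming, 2026; arXiv:2503.20142.

[7] C. Kanzow and C. Nagel: *Quadratic convergence of a nonsmooth Newton-type method for semidefinite programs without strict complementarity.* SIAM Journal on Optimization 15, 2005, pp. 654–672.

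[8] M. Kojima, M. Shida, and S. Shindoh: *Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs.* Mathematical Programming 80, 1998, pp. 129–160.
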